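# Opinion Minimization in Social Networks: An $O(\sqrt n)$-Approximation and Nearly Matching Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The opinion minimization (OMin) problem fixes the expressed opinions of $k$ leaders to zero so as to minimize the overall Friedkin-Johnsen opinion in a network with $n$ nodes and $m$ edges. Its known guarantee bounds the opinion that is removed. This paper asks how well the opinion that *remains* can be approximated. For undirected networks with edge weights in $(0,1]$, we give a deterministic polynomial-time algorithm with ratio $O(\min\{\sqrt n,\sqrt\rho,k\})$, where $\rho$ is the ratio of the largest to the smallest internal opinion. Under the Unique Games Conjecture, all three exponents are optimal: achieving ratio $(\sqrt n+\sqrt\rho+k)^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. Without the conjecture, we prove NP-hardness with exponent $1/2-\epsilon$. We also show that the standard greedy algorithm has worst-case ratio $\Theta(\rho)$ when $k=O(\sqrt n)$. For larger budgets, its ratio can be unbounded even if all internal opinions are equal.

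## 1 Introduction

An opinion publisher who recruits $k$ opinion leaders (OLs) wants the network to end up close to its own stance. [Gionis *et al.*, 2013] formulated this task as opinion maximization. Recently, [Liu *et al.*, 2026] moved the stance to zero and obtained the OMin problem, whose objective $\mathcal H(S)$ is the overall opinion left by an OL set $S$. They proved that their algorithm DDEA, an accelerated form of the greedy algorithm (GA), obtains nearly a $(1-1/e)$ fraction of the best possible decrease $\mathcal H(\emptyset)-\mathrm{OPT}$.

The two formulations have the same optimal solutions after reflecting the opinions, but they suggest different notions of approximation. The guarantee on the decrease gives only
$$\mathcal H(S)\le (1-1/e)\,\mathrm{OPT}+\mathcal H(\emptyset)/e,$$
up to estimation error. This says little when a campaign can be very successful. On the complete graph with all internal opinions equal to one, for instance, $\mathcal H(\emptyset)=n$ while $\mathrm{OPT}<n/k$. We therefore ask: *how small can an efficient algorithm make $\mathcal H(S)/\mathrm{OPT}$?* To our knowledge, this question has not been studied.

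We work in the model of [Liu *et al.*, 2026], in which the network is undirected and edge weights lie in $(0,1]$. Let $\rho$ denote the *spread* of the internal opinions, that is, the largest divided by the smallest. This paper makes the following contributions.

- We design an exchange-and-descent algorithm (EDA) with ratio $50\sqrt n$ for arbitrary internal opinions (Theorem 1). With a fast linear solver, it attains ratio $O(\sqrt n)$ in $\widetilde O(mn)$ expected time.
- We design an opinion shifting scheme (OSS) with ratio $72\sqrt\rho$ (Theorem 2). With a fast solver, it attains ratio $O(\sqrt\rho)$ in $\widetilde O(km)$ expected time. A simple rule also gives ratio $k+1$.
- We show that GA has worst-case ratio $\Theta(\rho)$ when $k=O(\sqrt n)$, and that its ratio can be unbounded for larger budgets even when $\rho=1$ (Theorems 3 and 4).
- We prove that, under the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$, none of the exponents in $\sqrt n$, $\sqrt\rho$ and $k$ can be lowered. Assuming only $\mathrm P\ne\mathrm{NP}$, none can be lowered below half its value (Theorem 5).

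## 2 Related Work

**Leader selection in social networks.** The guarantees of [Gionis *et al.*, 2013] and [Liu *et al.*, 2026] concern the gain of a solution. So do the greedy guarantees for related quadratic objectives, such as $\Sigma$-optimality [Ma *et al.*, 2013] and group hitting time [Xia *et al.*, 2024]. The remaining cost of a supermodular function can be approximated by enlarging the budget by a logarithmic factor [Liberty and Sviridenko, 2017], whereas we use exactly $k$ OLs. [Sun *et al.*, 2026] study an opinion minimization problem that resets *internal* opinions, for which the objective is linear. For edge augmentation under the Kirchhoff index, [Balic, 2026] separates the gain ratio of GA from its cost ratio, and [Yalamanchili and Bhaskara, 2026] give bicriteria guarantees on the cost.

**Interdiction and proof techniques.** Our lower bounds start from shortest path interdiction. This problem is NP-hard to approximate within any factor below two [Khachiyan *et al.*, 2008], and within any constant under the UGC [Lee, 2017]. A proof of the UGC [Khot, 2002] has been announced [OpenAI, 2026], but we keep it as an explicit hypothesis. The recurrence in Lemma 2 is standard in greedy approximation [DeVore and Temlyakov, 1996]. The accumulation of lower bounds in Algorithm 2 is in the spirit of [Benders, 1962].

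## 3 Preliminaries

**Social networks.** Let $\mathcal G=(V,E)$ be connected and undirected, with weights $a_{vi}\in(0,1]$ on edges and $a_{vi}=0$ otherwise. Let $L$ be its Laplacian, and put
$$M=I+L,\qquad \delta_v=M_{vv}=1+\sum_i a_{vi}\le n.$$
For $S\subseteq V$, let $F_S$ be the inverse of the principal submatrix of $M$ on $V\setminus S$, padded with zeros to size $n\times n$. For a vector $b$, write $b(X)=\sum_{v\in X}b_v$ and $Q_b(S)=b^\top F_Sb$. Vector inequalities are entrywise. Let $\mathrm{Top}_j(b)$ be the $j$ nodes with the largest entries of $b$, with ties broken in a fixed order.

**Opinion minimization.** Let $s\in[0,1]^n$ be the internal opinions. When the nodes of $S$ express opinion zero, the Friedkin-Johnsen equilibrium [Friedkin and Johnsen, 1990] is $z^S=F_Ss$. With $u^S=F_S\mathbf 1$, symmetry gives
$$\mathcal H(S)=\mathbf 1^\top F_Ss=\sum_v z^S_v=\sum_v s_vu^S_v. \tag{1}$$

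**Problem 1** (OMin [Liu *et al.*, 2026])**.** *Given $\mathcal G$, $s$ and $1\le k<n$, find $S\subseteq V$ with $|S|=k$ that minimizes $\mathcal H(S)$.*

Throughout, $O$ is an optimal set and $\mathrm{OPT}=\mathcal H(O)$. Scaling $s$ does not affect ratios, so we assume $\max_v s_v=1$. Then $\rho=1/\min_v s_v$, which is infinite if some opinion is zero.

**Lemma 1** (Basic Properties)**.** *Let $S\subseteq V$ and $v\notin S$.*

1. *$F_S$ is nonnegative and decreases entrywise as $S$ grows.*
2. *If $f\ge g$ outside a set $U$ and $Mf\ge Mg$ on $U$, then $f\ge g$.*
3. *$1/\delta_v\le (F_S)_{vv}\le 2/\delta_v$.*
4. *$1/(|S|+1)\le u^S_v\le 1$.*
5. *If $f$ vanishes on $S$, then $(b^\top f)^2\le Q_b(S)\,f^\top Mf$ for every $b$.*

*Proof.* Item 1 and the lower bound in item 3 follow from the Neumann series of the inverse, whose terms are nonnegative weights of walks avoiding $S$. For item 2, the off-diagonal entries of $M$ are nonpositive, so $M_{UU}(f-g)_U\ge0$, and $M_{UU}^{-1}$ is nonnegative.

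Next, $1/(F_S)_{vv}$ is the minimum of $f^\top Mf$ over vectors with $f_v=1$ that vanish on $S$. For such a vector,
$$f^\top Mf\ge 1+\sum_{i\ne v}\big(a_{vi}(1-f_i)^2+f_i^2\big)\ge 1+\sum_i\frac{a_{vi}}{1+a_{vi}}\ge\frac{\delta_v}{2}.$$
This proves item 3. The row sums of the submatrix of $M$ on $V\setminus S$ lie in $[1,|S|+1]$, which gives item 4. Item 5 is the Cauchy-Schwarz inequality in the inner product defined by $M$. □

Two consequences are immediate. First, for $b,w\ge0$,
$$b^\top F_Sw\ge\sum_{v\notin S}b_vw_v/\delta_v. \tag{2}$$
Second, (1) and item 4 give $s(V\setminus S)/(k+1)\le\mathcal H(S)\le s(V\setminus S)$ whenever $|S|=k$. Hence **$\mathrm{Top}_k(s)$ is a $(k+1)$-approximation.**

**Score-based descent.** Fix $b,w\ge0$ and let $\Phi(S)=b^\top F_Sw$. The *score* of a node $v\notin S$ is $\delta_v(F_Sb)_v(F_Sw)_v$, and $\Gamma(S)$ denotes the largest score. The Schur complement formula and Lemma 1(3) give
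$$\Phi(S)-\Phi(S\cup\{v\})=\frac{(F_Sb)_v(F_Sw)_v}{(F_S)_{vv}}\ge\frac12\,\delta_v(F_Sb)_v(F_Sw)_v. \tag{3}$$
Thus each step of the following routine decreases $\Phi$ by at least $\Gamma(S)/2$.

> **Algorithm 1** Descend$(P,j,b,w)$
> 1. Set $S\leftarrow P$.
> 2. Repeat $j$ times: add to $S$ a node of largest score.
> 3. Return $S$.

**Lemma 2** (Descent Rate)**.** *Let $\beta>0$ and $\Phi_0\ge\dots\ge\Phi_j\ge0$. If $\Phi_i-\Phi_{i+1}\ge\Phi_i^2/(j\beta)$ whenever $\Phi_i>\beta$, then $\Phi_j\le\beta$.*

*Proof.* Otherwise every term exceeds $\beta$, and $1/\Phi_{i+1}-1/\Phi_i\ge1/(j\beta)$ for all $i<j$. Summing gives $1/\Phi_j>1/\beta$, a contradiction. □

## 4 Exchange-and-Descent Algorithm

Define
$$p_v=s_v/\delta_v,\qquad T=\mathrm{Top}_k(p),\qquad r=|O\setminus T|=|T\setminus O|.$$
By (2), $p(V\setminus O)\le\mathrm{OPT}$. We obtain ratio $O(r_0)$ when $r\le r_0$, and ratio $O(n/r)$ when $r\ge2$. Balancing the two gives $O(\sqrt n)$.

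**Optimal sets close to $T$.** For every node $v$, including the nodes of $S$, define
$$\gamma_v(S)=p_v\Big(1+\sum_i a_{vi}u^S_i\Big)\in[p_v,s_v].$$
If $v\notin S$, then $\gamma_v(S)=s_vu_v^S$. Hence $\mathcal H(S)=\sum_{v\notin S}\gamma_v(S)$. The next lemma shows that any OL set near $O$ provides lower bounds on the costs that $O$ pays.

**Lemma 3** (Stability)**.** *For every $S$ and every $v\notin O$, we have $\gamma_v(S)\le(|O\setminus S|+1)\,s_vu^O_v$.*

*Proof.* Let $e=|O\setminus S|$ and $W=V\setminus(S\cup O)$. For $i\in W$,
$$(M_{WW}u^S_W)_i=1+\sum_{l\in O\setminus S}a_{il}u_l^S\le e+1.$$
By Lemma 1(1), $u^S\le(e+1)u^{S\cup O}\le(e+1)u^O$ on $W$. Therefore, for $v\notin O$,
$$1+\sum_i a_{vi}u_i^S\le 1+e+(e+1)\sum_{i\in W}a_{vi}u_i^O\le(e+1)\,\delta_vu_v^O.$$
Multiplying by $p_v$ proves the claim. □

Algorithm 2 records the largest cost seen so far for each node. It stops when these records explain the cost of the current set.

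> **Algorithm 2** Exchange$(r_0)$
> 1. Set $\hat\gamma\leftarrow p$.
> 2. Choose $S$ maximizing $\hat\gamma(S)$ subject to $|S|=k$ and $|S\setminus T|\le r_0$.
> 3. If $\gamma_v(S)\le2\hat\gamma_v$ for all $v$, return $S$.
> 4. Set $\hat\gamma_v\leftarrow\max\{\hat\gamma_v,\gamma_v(S)\}$ for all $v$, and go to line 2.

Line 2 is implemented by sorting. It swaps the lowest entries in $T$ for the highest entries outside $T$, making at most $r_0$ swaps and stopping when no swap helps.

**Lemma 4** (Guarantee of Exchange)**.** *Algorithm 2 stops within $n\log_2n+1$ iterations. If $r\le r_0$, its output satisfies $\mathcal H(S)\le(4r_0+2)\mathrm{OPT}$.*

*Proof.* Every iteration except the last at least doubles some positive $\hat\gamma_v$, and $\hat\gamma_v$ stays in $[s_v/n,s_v]$. This bounds the number of iterations.

Suppose that $r\le r_0$. Every set $S$ chosen in line 2 has $|O\setminus S|\le|O\setminus T|+|T\setminus S|\le2r_0$. By Lemma 3, the bound $\hat\gamma_v\le(2r_0+1)s_vu_v^O$ holds for all $v\notin O$ throughout the run. Since $O$ is feasible in line 2, the final set satisfies
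$$\mathcal H(S)\le2\hat\gamma(V\setminus S)\le2\hat\gamma(V\setminus O)\le(4r_0+2)\mathrm{OPT}.\qquad\square$$

**Optimal sets far from $T$.** If $O$ omits many nodes of $T$, then the last nodes of $T$ have small $p_v$. We can release them and spend the freed budget on descent.

**Lemma 5** (Guarantee of Descent)**.** *Suppose that $\mathrm{OPT}>0$ and $r/4<j\le r/2$ for an integer $j$. Then Descend$(\mathrm{Top}_{k-j}(p),j,s,\mathbf 1)$ returns a set $S$ with $\mathcal H(S)\le480(n/r)\mathrm{OPT}$.*

*Proof.* Let $P=\mathrm{Top}_{k-j}(p)$ and $\theta=\mathrm{OPT}/r$. The set $P\setminus O$ has at least $r-j\ge r/2$ nodes, and $p(P\setminus O)\le\mathrm{OPT}$. One of these nodes has $p$-value at most $2\theta$, so
$$s_v\le2\theta\delta_v\qquad\text{for all }v\notin P. \tag{4}$$
Define
$$R=\big(O\cup\{v:z_v^O>\theta\}\big)\setminus P,\qquad \bar z_v=\min\{z_v^O,\theta\}.$$
The entries of $z^O$ sum to $r\theta$, so fewer than $r$ of them exceed $\theta$. Hence $|R|\le(r+j)+r<10j$.

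Consider any current set $S\supseteq P$ with $\mathcal H(S)\ge4n\theta$. Put $\xi=\mathcal H(S)/(2n)$ and $R'=\{v\in R:z_v^S>\xi\}$, and note that $R'\cap S=\emptyset$. Let $g_v=\delta_v$ on $R'$ and $g_v=0$ elsewhere. We claim that
$$z^S\le f:=\bar z+\xi\mathbf 1+3\theta F_Sg. \tag{5}$$

On $S\cup(R\setminus R')$, we have $z^S\le\xi\le f$. By Lemma 1(2), it suffices to check $(Mf)_v\ge s_v$ at each other node $v$. Such a node lies outside $S$, so $(MF_Sg)_v=g_v$. Also, $M\mathbf 1=\mathbf 1$. There are two cases.

- If $v\notin R$, then $v\notin O$ and $\bar z_v=z_v^O$. Since $\bar z\le z^O$, we get $(Mf)_v\ge(M\bar z)_v\ge(Mz^O)_v=s_v$.
- If $v\in R'$, then $(M\bar z)_v\ge-\theta\delta_v$. Hence $(Mf)_v\ge2\theta\delta_v\ge s_v$ by (4).

This proves (5). For $v\in R'$, the definition of the score gives $\delta_vu_v^S\le\Gamma(S)/\xi$. Summing (5) over all nodes therefore yields
$$\mathcal H(S)\le n\theta+n\xi+3\theta\sum_{v\in R'}\delta_vu_v^S\le\frac34\mathcal H(S)+\frac{60\,n\theta j\,\Gamma(S)}{\mathcal H(S)}.$$
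Thus $\Gamma(S)\ge\mathcal H(S)^2/(240n\theta j)$. By (3), Lemma 2 applies with $\beta=480n\theta$. □

> **Algorithm 3** EDA
> 1. Run Exchange$(\lceil11\sqrt n\rceil)$.
> 2. For each power of two $j$ with $1\le j\le k$, run Descend$(\mathrm{Top}_{k-j}(p),j,s,\mathbf 1)$.
> 3. Return the resulting set with the smallest $\mathcal H$.

**Theorem 1** (Performance Guarantee of EDA)**.** *On every instance of Problem 1, EDA returns $k$ OLs with $\mathcal H(S)\le50\sqrt n\,\mathrm{OPT}$. It solves $O(n\log n)$ linear systems.*

*Proof.* If $\mathrm{OPT}=0$, then $s$ has at most $k$ positive entries by (2), and we may take $O=T$. If $r\le\lceil11\sqrt n\rceil$, Lemma 4 gives ratio at most $44\sqrt n+6\le50\sqrt n$. Otherwise some power of two lies in $(r/4,r/2]$, and Lemma 5 gives ratio at most $480n/r\le44\sqrt n$.

Each exchange iteration needs one linear system. Each descent step needs two, and there are at most $2k$ descent steps in total. □

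## 5 Opinion Shifting Scheme

We next relate the ratio to the spread $\rho$. The main tool is a lower bound on the largest score in terms of a quadratic form.

**Lemma 6** (Energy Certificate)**.** *Let $0\le b\le w$ and $\Phi(S)=b^\top F_Sw$. Let $R$ be a set of at most $e$ nodes, where $e\ge1$, and suppose that $B>0$ satisfies*
$$B\ge Q_w(S\cup R)+\sum_{v\in R}w_v^2/\delta_v.$$
*If $\Phi(S)\ge2B$, then $\Gamma(S)\ge\Phi(S)^2/(4eB)$.*

*Proof.* Let $z=F_Sb$. Write $z=f+g$, where $g$ agrees with $z$ on $R$ and vanishes elsewhere. Put $Z=\sum_{v\in R}\delta_vz_v^2$. Since $z\le F_Sw$, we have $Z\le e\Gamma(S)$. Moreover,
$$z^\top Mz=b^\top z\le\Phi(S),\qquad g^\top Mz=g^\top b\ge0,\qquad g^\top Mg\le Z.$$
Hence $f^\top Mf\le\Phi(S)+Z$. The vector $f$ vanishes on $S\cup R$, so Lemma 1(5) gives
$$\Phi(S)=w^\top f+w^\top g\le\sqrt{Q_w(S\cup R)\,(\Phi(S)+Z)}+\sqrt{Z\sum_{v\in R}w_v^2/\delta_v}.$$
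By Cauchy-Schwarz, $\Phi(S)^2\le B(\Phi(S)+2e\Gamma(S))$. The claim follows because $B\Phi(S)\le\Phi(S)^2/2$. □

**Shifting the opinions.** OSS adds a constant to every internal opinion and minimizes the resulting quadratic form in place of $\mathcal H$.

> **Algorithm 4** OSS
> 1. Set $t\leftarrow\rho^{-1/2}$, $w\leftarrow s+t\mathbf 1$, and $q_v\leftarrow w_v^2/\delta_v$ for all $v$.
> 2. For each power of two $j$ with $1\le j\le k$, run Descend$(\mathrm{Top}_{k-j}(q),j,w,w)$.
> 3. Among these sets and $\mathrm{Top}_k(q)$, return one with the smallest $Q_w$.

**Theorem 2** (Performance Guarantee of OSS)**.** *If $\rho$ is finite, OSS returns $k$ OLs with $\mathcal H(S)\le72\sqrt\rho\,\mathrm{OPT}$. It solves $O(k)$ linear systems.*

*Proof.* Let $Q^*=Q_w(O)$, $T'=\mathrm{Top}_k(q)$ and $r'=|O\setminus T'|$. We first show that $Q_w(S)\le72Q^*$. This is clear if $r'=0$. Otherwise, take the power of two $j\in(r'/2,r']$, and put $P=\mathrm{Top}_{k-j}(q)$ and $R=O\setminus P$. Then $|R|\le r'+j<3j$.

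By (2), $q(T'\setminus O)\le Q^*$. The ordering of the nodes gives
$$q(O\setminus T')\le q(T'\setminus O),\qquad q(T'\setminus P)\le q(T'\setminus O),$$
where the second inequality uses $j\le r'$. Thus $q(R)\le2Q^*$.

Every set $S$ visited by this run contains $P$, so $S\cup R\supseteq O$. Lemma 6 therefore applies with $e=3j$ and $B=3Q^*$. By (3) and Lemma 2, the run ends with $Q_w\le72Q^*$.

We now return to $\mathcal H$. Since $F_S$ is positive semidefinite,
$$Q_w(S)-4t\mathcal H(S)=Q_{s-t\mathbf 1}(S)\ge0.$$
Since $F_O$ is nonnegative and $s\le\mathbf 1\le\rho s$,
$$Q^*=Q_s(O)+2t\,\mathrm{OPT}+t^2Q_{\mathbf 1}(O)\le(1+2t+t^2\rho)\,\mathrm{OPT}\le4\,\mathrm{OPT}.$$
Hence $\mathcal H(S)\le72Q^*/(4t)\le72\sqrt\rho\,\mathrm{OPT}$. There are at most $2k$ descent steps in total. □

Taking the best of EDA, OSS and $\mathrm{Top}_k(s)$ gives ratio $\min\{50\sqrt n,\,72\sqrt\rho,\,k+1\}$. Rounding $t$ to a power of two avoids the square root and affects only the constant.

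**Fast implementation.** Let $U=V\setminus S$. The solver of [Spielman and Teng, 2014] computes $M_{UU}^{-1}b_U$ to relative error $\eta$ in the $M_{UU}$-norm, in $\widetilde O(m\log(1/\eta))$ expected time. All eigenvalues of $M_{UU}$ are at least one, so each entry has error at most $\eta\sqrt n\max_U b$. For $b\ge0$, the largest entry of the solution is at least $\max_Ub/n$.

Consequently, $\eta=n^{-3}/1000$ determines every score to within $\Gamma(S)/100$. It also determines $\gamma_v(S)$, $\mathcal H(S)$ and $Q_w(S)$ to within one percent. These errors change only the constants in the proofs above. Thus EDA and OSS keep ratios $O(\sqrt n)$ and $O(\sqrt\rho)$, using $\widetilde O(mn)$ and $\widetilde O(km)$ expected arithmetic operations. For comparison, DDEA takes $\widetilde O(kmn)$ expected time.

**Comparison with GA.** GA starts from the empty set and repeatedly adds the node that decreases $\mathcal H$ the most.

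**Theorem 3** (Upper Bound for GA)**.** *If $\rho$ is finite, GA has ratio at most $8\rho\big(1+\frac{k(k+1)}{n-k}\big)$. In particular, its ratio is at most $16\rho$ when $(k+1)^2\le n+1$.*

*Proof.* Apply Lemma 6 with $b=s$, $w=\mathbf 1$, $R=O$, $e=k$ and $B=Q_{\mathbf 1}(O)+k$. By (3), each step of GA decreases $\mathcal H$ by at least $\Gamma(S)/2$. Lemma 2 then gives $\mathcal H(S)\le8B$. Finally, $Q_{\mathbf 1}(O)\le\rho\,\mathrm{OPT}$, and $Q_{\mathbf 1}(O)\ge(n-k)/(k+1)$ by Lemma 1(4). □

The bound holds with $12$ in place of $8$ if the decreases are estimated to additive error at most one, which is the type of estimate that DDEA uses. Indeed, $\mathcal H(S)>12B$ implies $\Gamma(S)\ge36$, so the selected node still gains at least $\Gamma(S)/3$.

**Theorem 4** (Lower Bounds for GA)**.** *Fix $\rho\ge1$. There is an instance of spread $\rho$ with $k=7$ and $n=63$ on which GA has ratio greater than $\rho/128$. For every integer $\Delta\ge3$, there are arbitrarily large instances of spread $\rho$ with $k\le2\sqrt{\Delta^3n}$ on which its ratio is greater than $\rho\Delta/12$.*

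*Proof.* Let $c$ be even. Take $c$ stars with $\Delta$ leaves each, and a clique on the remaining $n-c(\Delta+1)>c/2$ nodes. All edges have weight one. Leaves have opinion $1$, all other nodes have opinion $1/\rho$, and $k=c\Delta+c/2$. Selecting all leaves and $c/2$ clique nodes shows that
$$\mathrm{OPT}<(c/\Delta+2n/c)/\rho.$$

In a star without an OL, selecting the center decreases $\mathcal H$ by $\Delta/2+1/\rho$. Selecting a leaf decreases it by
$$1+\frac{\Delta-1}{\Delta+3}+\frac{2}{\rho(\Delta+3)},$$
which is strictly smaller. Hence GA selects the center of a star before any of its leaves, and each unselected leaf then contributes $1/2$. A star containing $i$ OLs therefore contributes at least $(\Delta+1-i)/2$. Summing over the stars gives $\mathcal H(S)\ge c/4$, so the ratio exceeds $\rho/(4/\Delta+8n/c^2)$.

The comparisons between centers and leaves and the bound on the ratio are strict. They therefore persist when the components are connected by edges of sufficiently small weight. For the first claim, take $(c,\Delta,n)=(2,3,63)$. For the second, take $n=c^2/\Delta$ with $c$ a large multiple of $2\Delta$. □

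## 6 Hardness of Approximation

We reduce from the following problem, where $1\le\ell<\ell'$ are integer constants.

**Problem 2** ($(\ell,\ell')$-Interdiction)**.** *We are given an undirected unweighted graph $\mathcal J$ with $N$ nodes, terminals $\sigma,\tau$, and a budget $1\le K\le N-2$. It is promised that deleting some set of at most $K$ non-terminals makes the $\sigma$–$\tau$ distance at least $\ell'$. Find at most $K$ non-terminals whose deletion makes this distance greater than $\ell$.*

**Lemma 7** (Hardness of Interdiction)**.**

1. *[Lee, 2017, Theorem 1.3(2)] Under the UGC, Problem 2 is NP-hard for infinitely many constants $\ell'$, with $\ell=O(\sqrt{\ell'})$.*
2. *For every integer $\mu\ge3$, Problem 2 is NP-hard with $\ell=\mu+2$ and $\ell'=2\mu$.*

*Proof.* Item 1 is cited. Its original formulation does not supply $K$, but one can try every value.

Item 2 is a form of the factor-two hardness of [Khachiyan *et al.*, 2008], and we include a short argument. Vertex Cover is NP-hard on graphs given with a proper coloring $X_1,X_2,X_3$, because subdividing every edge twice raises the cover number by the number of edges [Poljak, 1974]. Add a node $\sigma$ adjacent to $X_1$ and a node $\tau$ adjacent to $X_3$. Join each node of $X_2$ to both terminals by private paths of length $\mu$.

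Deleting a vertex cover leaves distance at least $2\mu$. Conversely, take any deleted set and replace each interior node of a private path by the node of $X_2$ that owns the path. If the result is not a vertex cover, an uncovered edge gives a surviving path of length at most $\mu+2$. □

**Construction.** Fix an integer constant $\kappa\ge4$, and put $\lambda=N^\kappa$ and $h=\lambda^{\ell'}$. Then $h\ge\lambda\ge8N$. We build an OMin instance as follows.

- Replace each node $x$ of $\mathcal J$ by a block $V_x$ of $n_x$ nodes, where $n_\sigma=2Nh$, $n_\tau=h^2$, and $n_x=2h$ otherwise.
- For each edge $\{x,y\}$ of $\mathcal J$, join $V_x$ completely to $V_y$ with weight $h^2/(\lambda n_xn_y)$.
- Add a hub of $h$ nodes, and join it completely to each $V_x$ with weight $h/n_x$.
- Set $s_v=1$ on $V_\sigma$ and $s_v=h^{-2}$ elsewhere. Set $k=(2K+1)h$.

The network is connected, has polynomial size, and has weights in $(0,1]$. Its parameters satisfy
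$$n\le2h^2,\qquad\rho=h^2,\qquad k<2Nh. \tag{6}$$
Once the hub is selected, each edge of $\mathcal J$ attenuates $u^S$ by a factor of about $\lambda$. The value of $u^S$ on $V_\sigma$ then reflects the surviving distance to $\tau$.

**Lemma 8** (Completeness)**.** *Under the promise of Problem 2, $\mathrm{OPT}\le13N^{\ell'+1}$.*

*Proof.* Let $C$ be the promised set. Let $S$ consist of the hub and the blocks of $C$. Then $|S|\le k$, and adding further OLs can only decrease $\mathcal H$.

By symmetry, $u^S$ takes a single value $u_x$ on each remaining block. Summing the equations $Mu^S=\mathbf 1$ over such a block gives
$$\Big(n_x+h^2+\frac{h^2\deg_{\mathcal J}x}{\lambda}\Big)u_x=n_x+\frac{h^2}{\lambda}\sum_{y\sim x,\ y\notin C}u_y.$$
Let $A'$ be the adjacency matrix of $\mathcal J-C$. It follows that
$$u\le(2N/h)\mathbf 1+e_\tau+\lambda^{-1}A'u,$$
where $e_\tau$ is the indicator vector of $\tau$. The row sums of $A'$ are at most $N\le\lambda/2$, and $(A'^{\,i})_{\sigma\tau}=0$ for $i<\ell'$. Iterating the inequality yields
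$$u_\sigma\le4N/h+2(N/\lambda)^{\ell'}\le6N^{\ell'}/h.$$
By (1) and Lemma 1(4), $\mathcal H(S)\le2Nh\,u_\sigma+n/h^2\le13N^{\ell'+1}$. □

**Lemma 9** (Soundness)**.** *From any $k$ OLs $S$ with $\mathcal H(S)<\frac h3(6N\lambda)^{-\ell}$, a solution of Problem 2 can be computed in polynomial time.*

*Proof.* Let
$$C=\{x:\ |V_x\setminus S|<n_x/(2N)\}.$$
Since $k\le(2N-1)h$ and $h\ge8N$, neither terminal belongs to $C$. If $|C|\ge K+1$, then
$$|S|>2h(K+1)\Big(1-\frac1{2N}\Big)\ge(2K+1)h,$$
a contradiction. Thus $|C|\le K$.

Every $v\in V_x$ has $\delta_v\le3h^2/n_x$. In particular, $u_v^S\ge1/3$ on $V_\tau\setminus S$. Suppose that $x\sim y$, that $y\notin C$, and that $u^S\ge\alpha$ on $V_y\setminus S$. Then each $v\in V_x\setminus S$ satisfies
$$u_v^S\ge\frac{n_x}{3h^2}\cdot\frac{n_y}{2N}\cdot\frac{h^2}{\lambda n_xn_y}\cdot\alpha=\frac{\alpha}{6N\lambda}.$$
If $\mathcal J-C$ had a $\sigma$–$\tau$ path of length at most $\ell$, we would obtain $u^S\ge\frac13(6N\lambda)^{-\ell}$ on $V_\sigma\setminus S$. This set contains at least $h$ nodes of opinion one, contradicting the hypothesis. Hence $C$ solves Problem 2. □

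**Theorem 5** (Inapproximability of OMin)**.** *Fix $\epsilon>0$, and let $\Lambda=\sqrt n+\sqrt\rho+k$. The following hold on instances of Problem 1 with finite $\rho$.*

1. *Under the UGC, it is NP-hard to approximate OMin within $\Lambda^{1-\epsilon}$.*
2. *Unconditionally, it is NP-hard to approximate OMin within $\Lambda^{1/2-\epsilon}$.*

*Proof.* By Lemmas 8 and 9, an algorithm for OMin solves Problem 2 whenever its ratio is less than
$$\frac{h^{1-\ell/\ell'}}{39\cdot6^\ell N^{\ell+\ell'+1}}.$$
The denominator is at most $N^{12\ell'}=h^{12/\kappa}$. By (6), $\Lambda\le4Nh\le h^{1+3/\kappa}$. Thus, for every fixed exponent $0<\beta<1-\ell/\ell'$, a sufficiently large constant $\kappa$ makes ratio $\Lambda^\beta$ suffice.

By Lemma 7(1), $1-\ell/\ell'$ can be arbitrarily close to $1$ under the UGC. By Lemma 7(2), it can be arbitrarily close to $1/2$ unconditionally. □

In particular, under the UGC and $\mathrm P\neq\mathrm{NP}$, no polynomial-time algorithm has ratio $O(n^{1/2-\epsilon})$, $O(\rho^{1/2-\epsilon})$ or $O(k^{1-\epsilon})$.

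## 7 Conclusion

This paper has studied OMin through the ratio of the remaining opinion to its optimum. On undirected networks with weights in $(0,1]$, ratio $O(\min\{\sqrt n,\sqrt\rho,k\})$ is achievable in polynomial time, and each exponent is optimal under the UGC. For budgets $k=O(\sqrt n)$, the worst-case ratio of GA is linear in the spread, while shifting the opinions reduces this dependence to its square root.

Our upper bounds use the normalization of the weights, and our hard instances have $\rho$ and $k$ polynomial in $n$. We have not optimized the constants or evaluated the algorithms experimentally. The best constant for equal internal opinions remains open.

## References

[Balic, 2026] N. Balic. Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. arXiv:2612.14559, 2026.

[Benders, 1962] J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4:238–252, 1962.

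[DeVore and Temlyakov, 1996] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

[Friedkin and Johnsen, 1990] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3-4):193–206, 1990.

[Gionis *et al.*, 2013] A. Gionis, E. Terzi, and P. Tsaparas. Opinion maximization in social networks. In *SDM*, pages 387–395, 2013.

[Khachiyan *et al.*, 2008] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems*, 43:204–233, 2008.

[Khot, 2002] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[Lee, 2017] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. Theorem numbering follows arXiv:1607.05133.

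[Liberty and Sviridenko, 2017] E. Liberty and M. Sviridenko. Greedy minimization of weakly supermodular set functions. In *APPROX/RANDOM*, 2017.

[Liu *et al.*, 2026] Y. Liu, B. Xue, Y. Yao, and Q. Zhang. Opinion maximization in social networks: An inverse optimization perspective. 2026.

[Ma *et al.*, 2013] Y. Ma, R. Garnett, and J. Schneider. Σ-optimality for active learning on Gaussian random fields. In *NeurIPS*, 2013.

[OpenAI, 2026] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[Poljak, 1974] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.

[Spielman and Teng, 2014] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35(3):835–885, 2014.

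[Sun *et al.*, 2026] H. Sun, Y. Sun, X. Zhou, and Z. Zhang. Fast computation and optimization for opinion-based quantities of Friedkin-Johnsen model. arXiv:2606.26601, 2026.

[Xia *et al.*, 2024] H. Xia, W. Xu, Z. Zhang, and Z. Zhang. Means of hitting times for random walks on graphs: Connections, computation, and optimization. arXiv:2412.11160, 2024.

[Yalamanchili and Bhaskara, 2026] P. Yalamanchili and A. Bhaskara. Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105, 2026.
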